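# On Rational QCQPs, Algebraic Points and Standard Completely Positive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that every quadratically constrained quadratic program (QCQP) with rational data, posed over a polyhedron, can be reformulated as a linear program over the *standard* completely positive cone. The reformulation preserves feasibility, the optimal value and attainment. It needs no boundedness assumption, constraint qualification or copositivity of the objective. The general reformulations of Burer and Dong and of Bai, Mitchell and Pang use complete positivity over second-order or semidefinite cones. For $n$ variables, $m$ quadratic constraints, and any number of linear and complementarity constraints, our construction takes time polynomial in the input length, an accuracy parameter $\tau$, and $(n+m+2)^{m+1}$. It is therefore polynomial for fixed $m$. Optimal solutions project into the affine hull of the optimal set of the QCQP, and to within $2^{-\tau}$ of its convex hull. A second linear objective returns an exact optimal solution whenever one exists. For a bounded feasible region, a single set of constraints serves all rational objectives up to a prescribed encoding length.

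**Keywords** QCQP · Completely Positive Representation · Algebraic Numbers · Hermite Form

## 1 Introduction

A quadratically constrained quadratic program (QCQP) minimizes a quadratic function subject to linear and quadratic constraints, with no convexity required. Burer [7] proved that mixed-binary quadratic programs are equivalent to linear programs over the cone generated by the matrices $zz^T$ with $z\ge0$. We call these *standard* completely positive programs. Whether general quadratic constraints can be treated in a similar way is recorded as an open question in the survey [9].

Later work has reached general QCQPs by changing the cone. Burer and Dong [8] represent bounded QCQPs using matrices that are completely positive over second-order or semidefinite cones. Peña, Vera and Zuluaga [15] pass to tensors. Bai, Mitchell and Pang [3, Theorems 4 and 7] dispense with boundedness and show that every QCQP is equivalent to a generalized completely positive program. Their cone involves one second-order cone for each quadratic constraint, and one more.

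For the standard cone, the exactness theorems of [1, 2, 3, 6, 7, 12, 15] rest on structural hypotheses, typically that each quadratic constraint function has one sign on the set defined by the earlier constraints. A general quadratic constraint does not have this property.

We show that the standard cone suffices for every QCQP with rational data over a polyhedron (Theorem 2). The reformulation is computed in polynomial time when the number $m$ of general quadratic constraints is fixed, however many linear, binary and complementarity constraints there are. This class is NP-hard already for $m=0$. The instances may be unbounded or degenerate, and their optimal values may be irrational or unattained.

The equivalence in [3] has four parts. We retain those on feasibility, optimal value and attainment without change. The remaining part places projected optimal solutions in the convex hull of the optimal set. We prove this exactly when there are at most $\tau$ optimal solutions, and to within $2^{-\tau}$ in general. A second objective recovers an exact optimal solution whenever one exists. Unlike [3], we do not allow arbitrary real data or an arbitrary underlying cone, and our size bound is exponential in $m$. The construction uses Boolean circuits and is not intended for computation.

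Section 2 defines the problems. Section 3 bounds the algebraic complexity of optimal values and solutions, following the method of Barvinok [4] and Grigoriev and Pasechnik [11]. Section 4 contains the main new step, an exact completely positive formulation for optimizing over exponentially many points with algebraic coordinates. Section 5 applies it to QCQPs, and Section 6 gives special cases.

## 2 The Problems and Some Algebraic Facts

We consider the QCQP

$$
\begin{array}{ll}
\text{minimize} & q_0(x)\triangleq (c^0)^Tx+\tfrac12x^TQ^0x\\
\text{subject to} & x\in\Gamma,\qquad q_i(x)\le0,\quad i=1,\dots,m,
\end{array}\tag{1}
$$

where the $q_i$ are arbitrary quadratic functions and, for a set $E$ of index pairs,

$$
\Gamma\triangleq\{x\in\mathbb R^n_+ : Ax=b,\ x_ix_j=0\ \text{for }(i,j)\in E\}.
$$

Free variables, linear inequalities and binary variables can be put in this form without increasing $m$. All data are rational, with encoding length $L$. We write $F$ for the feasible region, $v^*$ for the infimum, $\Omega$ for the set of optimal solutions, and

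$$\Delta\triangleq(n+m+2)^{m+1}.$$

All constants implied by $O(\cdot)$ are absolute.

Let $\mathcal{CP}_N$ be the set of finite sums of matrices $zz^T$ with $z\in\mathbb R^N_+$. A standard completely positive program minimizes a linear function over the intersection of $\mathcal{CP}_N$ with an affine space. Lifting (1) directly to such a program need not preserve its value.

*Example 1* The minimum of $x$ subject to $x\ge0$ and $x^2\ge2$ is $\sqrt2$. The direct lifting imposes $X\ge2$ and $\begin{pmatrix}1&x\\x&X\end{pmatrix}\in\mathcal{CP}_2$, and has value $0$. □

A *CP representation* of a set describes it, with rational data, as a linear image of the feasible region of a standard completely positive program. Several completely positive variables can be merged into one as diagonal blocks. Moreover, $U\succeq0$ if and only if $U=[I,-I]\,Y\,[I,-I]^T$ for some completely positive $Y$. We may therefore add linear and semidefinite constraints to a CP representation at polynomial cost.

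We use two standard results.

**Fact A** (quantifier elimination [5, Theorem 14.16]). *Consider a prenex formula over $\mathbb R$ with $l$ free variables and quantifier blocks of sizes $k_1,\dots,k_\omega$. Suppose it involves $s$ integer polynomials of degree at most $d\ge2$, with coefficients of at most $h$ bits. Put $\kappa=O(k_1)\cdots O(k_\omega)$. There is an equivalent quantifier-free formula with at most $(sd)^{\kappa O(l)}$ integer polynomials, of degree at most $d^{\kappa}$ and with coefficients of at most $h\,d^{\kappa O(l)}$ bits.*

**Fact B** ([5, Chapter 10], [14]). *Consider nonzero univariate integer polynomials, each written densely with at most $h$ bits in total. Their complex roots have modulus at most $2^{h^{O(1)}}$. Distinct roots of one or two such polynomials differ by at least $2^{-h^{O(1)}}$. Squarefree parts, isolating intervals for real roots, and the sign of another polynomial at an isolated root can be computed in polynomial time. All complex roots can be approximated to within $2^{-j}$ in time polynomial in $h$ and $j$.*

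**Definition 1** A *code* for $y\in\mathbb R^N$ consists of a squarefree integer polynomial $p$, a rational interval containing exactly one root $\theta_1$ of $p$, and a vector $r=(r_1,\dots,r_N)$ of rational polynomials with $y=r(\theta_1)$. Its *size* is its encoding length, with polynomials written densely. If $\theta_1,\dots,\theta_d$ are the complex roots of $p$, then $r(\theta_1),\dots,r(\theta_d)$ are the *conjugates* of the code.

Let $f$ be a rational linear function. Its values at the conjugates are the roots in $u$ of the resultant $\operatorname{Res}_t(p(t),u-f(r(t)))$, which has polynomial size. By Fact B, for each $k$ there is a power of two $K=2^{k^{O(1)}}$ with the following property. If $z,z'$ are conjugates of two codes of size at most $k$, and $f$ has encoding length at most $k$, then

$$
\|z\|\le K,\qquad |f(z)-f(z')|\in\{0\}\cup[1/K,\,K].\tag{2}
$$

## 3 Small Algebraic Solutions

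The results of this section are in the spirit of Vavasis' theorem for quadratic programs [16] and the generic degree formulas of Nie and Ranestad [13]. The idea of parametrizing stationary points by a few multipliers, after a perturbation that limits the corank, is taken from [4, 11]. We give proofs because we need arbitrarily many linear inequalities as well as unattained infima.

**Lemma 1** *Let $B\subseteq\mathbb R^n$ have empty interior and be defined by a quantifier-free formula whose nonzero polynomials have degrees summing to at most $d$. Then some point of $\{1,\dots,d+1\}^n$ lies outside $B$.*

*Proof* The product of these polynomials is nonzero at some point of the grid. All their signs are constant near that point. If the point were in $B$, it would be an interior point. □

**Lemma 2** *Let $\phi:\mathbb R^n\to\mathbb R^l$, with $l\le3$, be a rational map of degree at most two. Let $h$ be the total encoding length of $\phi$ and the constraints of (1). Then $\phi(F)$ has a quantifier-free description by integer polynomials of degree $\Delta^{O(1)}$ with coefficients of $(h\Delta)^{O(1)}$ bits.*

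*Proof* Let $G(x)=(\phi(x),q_1(x),\dots,q_m(x),\|x\|^2)$, which has $s=l+m+1$ components. For each set $\alpha$ that is the support of a point of $\Gamma$, let

$$\mathcal M_\alpha=\{x: Ax=b,\ x_j=0\text{ for }j\notin\alpha\}.$$

Parametrize $\mathcal M_\alpha$ by a subvector $\zeta$ of $x$, the nonbasic variables. For $\delta\in\mathbb R^n$ and $\lambda\in\mathbb R^s$, the stationary points of $\sum_j\delta_jx_j^2+\lambda^TG(x)$ on $\mathcal M_\alpha$ are the solutions of a linear system

$$H_\alpha(\delta,\lambda)\,\zeta=g_\alpha(\delta,\lambda).\tag{3}$$

The matrix $H_\alpha$ is symmetric, and the entries of $H_\alpha$ and $g_\alpha$ are linear in $(\delta,\lambda)$. If $x_j$ is nonbasic, then $\delta_j$ occurs in $H_\alpha$ only as the term $2\delta_j$ of the corresponding diagonal entry.

Call $\delta$ *bad* if $H_\alpha(\delta,\lambda)$ has corank $c>s$ for some $\alpha$ and $\lambda$. A symmetric matrix has a nonsingular principal submatrix whose order equals its rank, and the Schur complement of this submatrix is zero. The $c$ diagonal equations of the Schur complement express $c$ entries of $\delta$ as rational functions of $\lambda$ and the other $n-c$ entries. Since $s+n-c<n$, the bad set has empty interior.

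The bad set is defined using $s$ existential variables and $2^{O(n)}$ minors of degree at most $n$. By Fact A and Lemma 1, there is a vector $\delta$ that is not bad and whose entries are positive integers of $(n+m+2)^{O(1)}$ bits. Fix such a $\delta$.

Let $W$ be the set of values $G(x)$ at points $x\in\Gamma\cap\mathcal M_\alpha$ that satisfy (3) for some $\alpha$ and $\lambda$. The corank is at most $s$. Hence, once $\alpha$ and a maximal nonsingular principal submatrix are chosen, Cramer's rule expresses $x$ rationally in $\lambda$ and at most $s$ entries of $\zeta$. Substitute this expression into (3), $x\in\Gamma$ and $w=G(x)$. Clear denominators by even powers of the determinant, require the determinant to be nonzero, and take the disjunction over all choices. The result defines $w\in W$ using at most $2s$ existential variables. Its polynomials have degree $O(n)$ and coefficients of $h^{O(1)}$ bits.

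We claim that $W$ is dense in $G(\Gamma)$. Given $x^0\in\Gamma$ and $\rho>0$, let $x^\rho$ minimize the coercive function

$$\sum_j\delta_jx_j^2+\rho\,\|G(x)-G(x^0)\|^2$$

over the closed set $\Gamma$. Comparison with $x^0$ shows that $G(x^\rho)\to G(x^0)$ as $\rho\to\infty$. If $\alpha$ is the support of $x^\rho$, then a neighborhood of $x^\rho$ in $\mathcal M_\alpha$ lies in $\Gamma$. Thus $x^\rho$ satisfies (3) with $\lambda=2\rho(G(x^\rho)-G(x^0))$, which proves the claim.

It follows that $y\in\phi(F)$ if and only if

$$
\exists R\ \ \forall\eta>0\ \ \exists w\in W:\quad |w_j-y_j|<\eta\ \ (j\le l),\quad w_{l+i}<\eta\ \ (i\le m),\quad w_s<R .
$$

Necessity follows from density, and sufficiency from the compactness of $\{x\in\Gamma:\|x\|^2\le R\}$. The quantifier blocks have sizes $1$, $1$ and at most $3s$, so Fact A gives the stated bounds. □

**Proposition 1** *(a) If $v^*$ is finite, it has a code of size $(L\Delta)^{O(1)}$.*

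*(b) If $\Omega\neq\emptyset$, some point of $\Omega$ has a code of size $(L\Delta)^{O(1)}$.*

*Proof* (a) The number $v^*$ is a boundary point of $q_0(F)$. It is therefore a root of one of the nonzero polynomials given by Lemma 2. Now use Fact B.

(b) For $c>0$, the function $c^Tx$ attains its minimum on the closed set $\Omega\subseteq\mathbb R^n_+$. The minimum is concave in $c$, and every minimizer is a supergradient. Hence the minimizer is unique for almost every $c>0$.

The exceptional vectors $c$ are those for which two distinct points of $F$ minimize $(q_0(x),c^Tx)$ lexicographically. This condition has two quantifier blocks of size $O(n)$ and involves $O(L)$ polynomials of degree at most two. By Fact A and Lemma 1, there is a positive integer vector $c$ of $L^{O(1)}$ bits with a unique minimizer $x^*$.

For an integer vector $a$, apply Lemma 2 to $\phi(x)=(q_0(x),c^Tx,a^Tx)$. The number $a^Tx^*$ is the third coordinate of the lexicographically least point of $\phi(F)$. This description uses a constant number of variables. By Fact A, $a^Tx^*$ is a root of a nonzero integer polynomial of degree at most $D=\Delta^{O(1)}$, where $D$ does not depend on $a$. The bit size of this polynomial is polynomial in $L$, $\Delta$ and the encoding length of $a$. In particular, these bounds hold for each coordinate $x_j^*$.

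Let $d$ be the degree of the field $\mathbb Q(x^*)$. The element $\theta=a^Tx^*$ generates this field unless two embeddings agree on it, that is, unless $a$ is a zero of one of $\binom d2$ nonzero linear forms. So some $a$ gives a generator, and $d\le D$. We may then choose such an $a$ in $\{1,\dots,D^2\}^n$.

Write $x_j^*=\sum_{k<d}r_{jk}\theta^k$. The rational numbers $r_{jk}$ solve the nonsingular system

$$\sum_{k<d}\operatorname{Tr}(\theta^{i+k})\,r_{jk}=\operatorname{Tr}(\theta^ix_j^*),\qquad 0\le i<d,$$

where $\operatorname{Tr}$ is the field trace. Fact B bounds the absolute values of these traces. Their denominators divide products of at most $2d$ leading coefficients of the polynomials for $\theta$ and $x_j^*$. Hence the traces, and by Cramer's rule the $r_{jk}$, have $(L\Delta)^{O(1)}$ bits. This gives the required code. □

## 4 Completely Positive Representation of Algebraic Points

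Fiorini, Massar, Patra and Tiwary [10] showed that a 0/1 polytope has a small CP representation when its vertices are recognized by a small circuit. The next lemma is a variant of their result, proved by Burer's argument [7]. Throughout, we use the standard conversion of polynomial-time algorithms into Boolean circuits of polynomial size.

**Lemma 3** *Suppose a circuit accepts a set $\mathcal B$ of strings and outputs, for each $\beta\in\mathcal B$, rational $D\times D$ matrices $M_1(\beta),\dots,M_J(\beta)$. Let $\mathcal C$ be the cone of all finite sums, including the empty sum, of vectors*

$$\big(w^TM_1(\beta)w,\dots,w^TM_J(\beta)w\big),\qquad \beta\in\mathcal B,\ w\in\mathbb R^D.$$

*A CP representation of $\mathcal C$ can be constructed in time polynomial in the size of the circuit.*

*Proof* Multiplying all matrices belonging to one string by a common positive denominator does not change $\mathcal C$. We may therefore assume that their entries are integers in two's complement, and hence linear functions of the output bits. By homogeneity, it suffices to generate the cone from $w\in[-1,1]^D$.

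Introduce a binary variable for each input and each gate. Impose the usual linear inequalities for the gates, and require acceptance. For a bit $\gamma$, the product $v=\gamma w_j$ is described by $|v|\le\gamma$ and $|v-w_j|\le1-\gamma$. With these products as variables, each vector $M_i(\beta)w$ is a linear function of the variables.

Shift the variables to be nonnegative, and add slacks to all inequalities, including the upper bounds. A binary restriction becomes complementarity between a variable and its slack. We obtain a set

$$\hat\Gamma=\{z\ge0:\hat Az=\hat b,\ z_iz_j=0\text{ for }(i,j)\in\hat E\},$$

where $\hat Az=0$ and $z\ge0$ imply $z=0$.

Let $C$ be the matrix of the quadratic form $\|\hat Az-z_0\hat b\|^2+\sum_{\hat E}z_iz_j$ in $(z_0,z)$. This form is nonnegative on the orthant. Its zeros there are the origin and the positive multiples of the vectors $(1,z)$ with $z\in\hat\Gamma$. Thus the completely positive matrices $Z$ with $\langle C,Z\rangle=0$ form the cone generated by $(1,z)(1,z)^T$, $z\in\hat\Gamma$. Each $w^TM_i(\beta)w$ is a quadratic form in $(1,z)$, so $\mathcal C$ is a linear image of this cone. □

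Algebraic points raise a difficulty that 0/1 points do not. Semidefinite constraints can single out one algebraic number, but a constraint added to $\mathcal C$ holds only for the sum over all strings. Errors belonging to different strings may cancel, and exponentially many strings may be optimal. The proof below uses one matrix inequality in which all errors enter with the same sign.

**Theorem 1** *Suppose a circuit outputs a code for a point of $\mathbb R^N$ on each string that it accepts, and let $V$ be the set of these points. Let $\tau$ be a positive integer. In time polynomial in $\tau$ and the size of the circuit, one can construct a CP representation of a set $\mathcal R\supseteq V$ with the following property. For every $y\in\mathcal R$ there is a nonempty set $S\subseteq V$ such that*

*(a) $y\in\operatorname{aff}S$ and $\operatorname{dist}(y,\operatorname{conv}S)\le2^{-\tau}$;*

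*(b) every rational linear function $f$ of encoding length at most $\tau$ satisfies $f(y)\ge\min_Vf$, with equality only if all points of $S$ minimize $f$ over $V$.*

*Proof* Choose $K\ge1$ so that (2) holds for all output codes and all $f$ as in (b). Put $\varepsilon=2^{-\tau}/(4K^2)$. Let $D$ bound the degree of $p$ in every output code, and identify $w\in\mathbb R^D$ with a real polynomial of degree less than $D$.

*Construction.* Fix an output code, with roots $\theta_1,\dots,\theta_d$, and put $r_0=1$. The classical Hermite forms [5, Chapter 4]

$$T_j(w)=\sum_{i=1}^d r_j(\theta_i)\,w(\theta_i)^2,\qquad j=0,\dots,N,$$

have rational coefficients, computable in polynomial time from Newton's identities.

We also compute a rational symmetric bilinear form $B$ on $\mathbb R[t]/(p)$ such that, for all $g$,

$$
\Big|B(g,g)-\frac\varepsilon2\,g(\theta_1)^2+2\sum_{i\ge2}|g(\theta_i)|^2\Big|\le\frac\varepsilon2\sum_{i\ge1}|g(\theta_i)|^2.\tag{4}
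$$

To do so, represent $g$ by its coefficients in the basis $1,t,\dots,t^{d-1}$. Lagrange interpolation and Fact B give $\|g\|^2\le\Lambda\sum_i|g(\theta_i)|^2$, with $\log\Lambda$ polynomially bounded. It therefore suffices to approximate the matrix of the real quadratic form $\frac\varepsilon2g(\theta_1)^2-2\sum_{i\ge2}|g(\theta_i)|^2$ entrywise to within $\varepsilon/(2d\Lambda)$. This takes polynomial time by Fact B. From (4),

$$B(g,g)\le\varepsilon\,g(\theta_1)^2-\sum_{i\ge2}|g(\theta_i)|^2.\tag{5}$$

Let $U(w)$ be the matrix with entries $B(r_jw,r_kw)$ for $0\le j,k\le N$, where products are taken modulo $p$. Its entries are rational quadratic forms in $w$. Extend the circuit to compute all these forms. Lemma 3 then represents the cone $\mathcal C$ generated by the tuples $(T_0(w),\dots,T_N(w),U(w))$ over all accepted strings and all $w$. Define

$$\mathcal R=\{y:(1,y,U)\in\mathcal C\text{ for some }U\succeq0\}.$$

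*The inclusion $V\subseteq\mathcal R$.* Let $y=r(\theta_1)\in V$, and take the real polynomial $w(t)=p(t)/\big((t-\theta_1)p'(\theta_1)\big)$. It equals $1$ at $\theta_1$ and $0$ at the other roots. Hence $(T_0(w),\dots,T_N(w))=(1,y)$, and $r_jw\equiv y_jw$ modulo $p$. So $U(w)=B(w,w)\,(1,y)(1,y)^T$, and $B(w,w)\ge0$ by (4). Thus $y\in\mathcal R$.

*Two relations.* Let $y\in\mathcal R$, and write $(1,y,U)$ as a finite sum of generators, indexed by $a$. Generator $a$ has its own code and its own polynomial $w_a$. Let $y^a\in V$ be the coded point and put $\pi_a=w_a(\theta_1)^2\ge0$. For each pair $k=(a,i)$ with $i\ge2$, let $z^k$ be the corresponding conjugate and put $\omega_k=w_a(\theta_i)^2\in\mathbb C$.

Every real affine function $\ell(y)=\ell_0+\sum_j\ell_jy_j$ satisfies

$$\ell(y)=\sum_a\pi_a\,\ell(y^a)+\sum_k\omega_k\,\ell(z^k),\tag{6}$$

$$\sum_k|\omega_k|\,|\ell(z^k)|^2\le\varepsilon\sum_a\pi_a\,\ell(y^a)^2.\tag{7}$$

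Equation (6) follows from the definition of the $T_j$. For (7), evaluate the quadratic form $U\succeq0$ at $(\ell_0,\dots,\ell_N)$. Generator $a$ contributes $B(g,g)$ with $g=(\sum_{j\ge0}\ell_jr_j)\,w_a$. Bound each contribution by (5).

*Part (a).* Let $\Pi=\sum_a\pi_a$. Taking $\ell=1$ gives

$$1=\Pi+\sum_k\omega_k,\qquad \sum_k|\omega_k|\le\varepsilon\Pi .$$

Hence $0<\Pi\le2$, and $S=\{y^a:\pi_a>0\}$ is nonempty.

If $\ell$ vanishes on $S$, then (7) gives $\omega_k\ell(z^k)=0$ for all $k$, and (6) gives $\ell(y)=0$. Therefore $y\in\operatorname{aff}S$. The point $\hat y=\sum_a\pi_ay^a/\Pi$ lies in $\operatorname{conv}S$, and (6) yields

$$\|y-\hat y\|=\Big\|\sum_k\omega_k(z^k-\hat y)\Big\|\le2\varepsilon\cdot2K\le2^{-\tau}.$$

*Part (b).* Take $\ell=f-\min_Vf$. By (2), we have $0\le\ell(y^a)\le K$ and $|\ell(z^k)|\le K|\ell(z^k)|^2$. Together with (7), this gives

$$
\Big|\sum_k\omega_k\ell(z^k)\Big|\le K\varepsilon\sum_a\pi_a\ell(y^a)^2\le K^2\varepsilon\sum_a\pi_a\ell(y^a)\le\frac14\sum_a\pi_a\ell(y^a).
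$$

By (6), $\ell(y)\ge\frac34\sum_a\pi_a\ell(y^a)\ge0$. If $\ell(y)=0$, then $\ell$ vanishes on $S$. □

## 5 Completely Positive Representation of QCQPs

We now combine Proposition 1 with Theorem 1. Parts 1–4 below are numbered as in [3, Theorem 4].

**Theorem 2** *Given a QCQP (1) with rational data and a positive integer $\tau$, one can construct, in time polynomial in $L$, $\tau$ and $(n+m+2)^{m+1}$, a standard completely positive program with rational data and a linear map from its variables to $x\in\mathbb R^n$ such that:*

1. *The QCQP is feasible exactly when the completely positive program is feasible.*
2. *The two problems have the same optimal value, which may be $-\infty$.*
3. *The image $\bar x$ of any optimal solution of the completely positive program satisfies $\bar x\in\operatorname{aff}\Omega$ and $\operatorname{dist}(\bar x,\operatorname{conv}\Omega)\le2^{-\tau}$. If $\Omega$ has at most $\tau$ points, then $\bar x\in\operatorname{conv}\Omega$.*
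4. *One problem attains its optimal value exactly when the other does.*
5. *The construction also gives a second linear objective on the same feasible region. If $\Omega\ne\emptyset$, this objective attains its minimum, and all its minimizers have the same image, which lies in $\Omega$.*

*Proof* *Certificates.* By Proposition 1(a), we can choose $k_0=(L\Delta)^{O(1)}$ so that $v^*$, if finite, has a code of size at most $k_0$. By (2), there is a power of two $K_0\ge1$ with $(L\Delta)^{O(1)}$ bits such that the real numbers with such codes lie in $[-K_0,K_0]$ and are at least $1/K_0$ apart. Let $\Theta$ consist of these numbers and $-2K_0$. Put $\sigma=1/(2K_0)$.

A *certificate* is a string, padded to a length $k$ fixed below. Its leading bit gives its type.

- A certificate of type 0 contains a code of a point $x\in F$. Its *value* is $q_0(x)$.
- A certificate of type 1 contains a number $\vartheta\in\Theta$, a rational number $\rho$, and a code of a point $x\in F$, with $q_0(x)\le\rho\le\vartheta+\sigma$. Its *value* is $\vartheta$. The number $\vartheta$ is given by a code of size at most $k_0$, or by a flag for $-2K_0$.

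Certificates can be recognized in polynomial time by Fact B. For a suitable $k=(L\Delta)^{O(1)}$, they have three properties.

(i) *Every certificate has value at least $v^*$.* This is clear for type 0, and when $v^*=-\infty$. Otherwise $v^*$ and $\vartheta$ both lie in $\Theta$ and $v^*\le\vartheta+\sigma$, which forces $v^*\le\vartheta$. In particular, $\vartheta=-2K_0$ can occur only if $v^*=-\infty$.

(ii) *If $\Omega\neq\emptyset$, some certificate of type 0 has value $v^*$.* This is Proposition 1(b).

(iii) *If $F\ne\emptyset$, some certificate of type 1 has value $\vartheta=\max\{v^*,-2K_0\}$.* Let $\rho$ be the integer multiple of $\sigma$ in $(\vartheta,\vartheta+\sigma]$. The system $x\in F$, $q_0(x)\le\rho$ is feasible. It has $m+1$ quadratic constraints and encoding length $(L\Delta)^{O(1)}$. Apply Proposition 1(b) to it with the zero objective. Since $(n+m+3)^{m+2}\le\Delta^4$, it has a solution with a code of size $(L\Delta)^{O(1)}$.

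*The program.* Put $P=n\tau^2$. For $i=1,\dots,P$, define

$$\xi_i(x)=\sum_{j=1}^n i^{\,j-1}x_j,\qquad H^i(x)=\big[\xi_i(x)^{a+b}\big]_{0\le a,b<\tau},$$

and let $\Psi(x)=(x,H^1(x),\dots,H^P(x))$. To each certificate we assign a point

$$y=(t,o,u,\nu,x,H^1,\dots,H^P).$$

Here $t$ is its value, $o$ is its type, and $\nu<2^k$ is the integer whose binary digits form the string. We set $u=1$ for a certificate of type 1 with $\vartheta=-2K_0$, and $u=0$ otherwise. The remaining coordinates are $\Psi(x)$ for type 0 and $\Psi(0)$ for type 1.

All coordinates of $y$ are rational polynomials in one coded root. A code for $y$ can therefore be computed in time polynomial in $L$, $k$ and $\tau$. Let $V$ be the set of these points.

By (2), we can choose a rational $\eta>0$ of polynomial length such that $2^k\eta$ is smaller than every nonzero difference of $t$-coordinates on $V$. Apply Theorem 1 with an accuracy parameter that is at least $\tau$ and at least the encoding lengths of the linear functions $t$, $o$ and $t+\eta\nu$. With the resulting set $\mathcal R$, consider

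$$
\begin{array}{ll}
\text{minimize} & t+e_1-e_2\\
\text{subject to} & (t,o,u,\nu,x,H^1,\dots,H^P)\in\mathcal R,\qquad H^i\succeq0,\quad i=1,\dots,P,\\[2pt]
& \begin{pmatrix}e_1&o\\o&e_3\end{pmatrix}\succeq0,\qquad\begin{pmatrix}u&e_2\\e_2&e_4\end{pmatrix}\succeq0 .
\end{array}\tag{8}
$$

As explained in Section 2, this can be written as a standard completely positive program. It is constructed within the stated time, and every point of $V$ extends to a feasible solution.

*Part 1.* If $F\neq\emptyset$, then $V\ne\emptyset$ by (iii), so (8) is feasible. If (8) is feasible, then $V\neq\emptyset$ by Theorem 1, and every certificate contains a point of $F$.

*Part 2.* If $v^*=-\infty$, then (iii) gives a point of $V$ with $u=1$. Taking $e_1=e_3=1$, $e_4=e_2^2$ and $e_2\to\infty$ shows that (8) is unbounded below.

Suppose $v^*$ is finite. By (i), $u$ vanishes on $V$, and hence on $\mathcal R\subseteq\operatorname{aff}V$. This forces $e_2=0$. By (i) and (iii), $\min_Vt=v^*$, so Theorem 1(b) gives $t\ge v^*$ on $\mathcal R$. As $e_1\ge0$, the value of (8) is at least $v^*$. The point supplied by (iii), with $e_3=1/e_1$ and $e_1\downarrow0$, gives equality.

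*Part 4.* If $\Omega\ne\emptyset$, the point supplied by (ii) is optimal in (8), with all $e_j=0$.

Conversely, take an optimal solution of (8), and let $S\subseteq V$ be the set given by Theorem 1. The value $v^*$ is then finite, and the proof of part 2 shows that $t=v^*$ and $e_1=0$. Hence $o=0$. Apply Theorem 1(b) to the functions $t$ and $o$. Every point of $S$ has value $v^*$ and type 0, so its $x$-coordinate lies in $\Omega$. In particular, $\Omega\ne\emptyset$.

*Part 3.* Continue with this optimal solution and this set $S$. The first two assertions follow from Theorem 1(a) by projection. Suppose that $\Omega=\{x^1,\dots,x^J\}$ with $J\le\tau$. Theorem 1(a) gives real numbers $\mu_j$ with

$$(\bar x,\bar H^1,\dots,\bar H^P)=\sum_j\mu_j\Psi(x^j),\qquad\sum_j\mu_j=1.$$

For $j\ne j'$, the difference $\xi_i(x^j)-\xi_i(x^{j'})$ is a nonzero polynomial in $i$ of degree less than $n$. Since $P>(n-1)\binom\tau2$, some $\xi_i$ takes distinct values at all points of $\Omega$. The vectors $h^j=(1,\xi_i(x^j),\dots,\xi_i(x^j)^{\tau-1})$ are then linearly independent. As $\bar H^i=\sum_j\mu_jh^j(h^j)^T\succeq0$, every $\mu_j$ is nonnegative. Thus $\bar x\in\operatorname{conv}\Omega$.

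*Part 5.* Use the objective $t+\eta\nu$, and suppose $\Omega\ne\emptyset$. By the choice of $\eta$, its unique minimizer $y^*$ over $V$ comes from the certificate with the least $\nu$ among those of value $v^*$. This certificate has type 0, by (ii) and because the type is the leading bit. So the $x$-coordinate of $y^*$ lies in $\Omega$.

By Theorem 1(b), $y^*$ extends to a minimizer over the feasible region of (8), and every minimizer has $S=\{y^*\}$. By Theorem 1(a), every minimizer has $y=y^*$. □

The constraints of (8) depend on $q_0$. For objectives that attain their minimum, this dependence can be removed and the usual lifted objective can be used.

**Theorem 3** *Let the constraints of (1) be rational, with encoding length $L$, and let $k$ and $\tau$ be positive integers. In time polynomial in $L$, $k$ and $\tau$, one can construct a CP representation of a set $\Sigma$ of pairs $(x,X)$ with the following property. If a rational objective $q_0$ has encoding length at most $\tau$ and has a minimizer over $F$ with a code of size at most $k$, then*

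$$\min\big\{(c^0)^Tx+\tfrac12\langle Q^0,X\rangle:(x,X)\in\Sigma\big\}=v^*,$$

*the minimum is attained, and part 3 of Theorem 2 holds.*

*For a suitable $k=((L+\tau)\Delta)^{O(1)}$, this applies to every rational objective of length at most $\tau$ that attains its minimum on $F$. If $F$ is nonempty and bounded, it therefore applies to all rational objectives of length at most $\tau$.*

*Proof* Let the circuit accept the codes of size at most $k$ of points $x\in F$, and output a code for $(xx^T,\Psi(x))$. Apply Theorem 1 with an accuracy parameter that is at least $\tau$ and bounds the lengths of the lifted objectives. Add the constraints $H^i\succeq0$, and project onto $(x,X)$.

The lifted objective is linear and has minimum $v^*$ on $V$. Theorem 1(b) gives the value and attainment. It also shows that, at any minimizer, all points of $S$ come from $\Omega$. The proof of part 3 of Theorem 2 now applies unchanged. The last two assertions follow from Proposition 1(b). □

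*Remark 1* We do not claim that $\Sigma$ is the convex hull of $\{(x,xx^T):x\in F\}$. For bounded $F$ and $k$ as above, the two sets give the same optimal value for every rational objective of the prescribed length.

## 6 Specializations of Theorem 2

### 6.1 Binary quadratic programs and complementarity constraints

Binary and complementarity constraints do not count toward $m$. With rational data, the problems treated over the orthant in [3, 6, 7] therefore still have polynomial-size standard reformulations, in the sense of Theorem 2, after any fixed number of arbitrary quadratic constraints is added. This covers, for example, minimizing an indefinite quadratic function over the intersection of a polyhedron with two ellipsoids.

### 6.2 Second-order cones

A rational constraint $\|Bx+d\|\le a^Tx+a_0$ amounts to one linear and one quadratic inequality. Consider a rational conic QCQP as in [3], with $I$ quadratic constraints and a cone defined by linear inequalities and $J$ second-order cone constraints. It can be written in the form (1) with $m=I+J$. For fixed $I+J$, Theorem 2 replaces the generalized completely positive cone of [3, Theorem 7] by a standard one, in polynomial time.

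### 6.3 Constraints with few independent Hessians

Suppose the Hessians of $q_1,\dots,q_m$ span a space with rational basis $B^1,\dots,B^h$. Introduce variables $s_j=x^TB^jx$. The original constraints become linear, and the new equations give $2h$ quadratic inequalities. The construction is thus polynomial for fixed $h$, however large $m$ is.

## 7 Conclusions and Future Work

Every rational QCQP over a polyhedron has a standard completely positive reformulation that preserves feasibility, the optimal value and attainment. It can be computed in polynomial time when the number of general quadratic constraints is fixed, and an exact optimal solution, if there is one, can be obtained from the same feasible region.

Two questions are left open. The first is whether the tolerance in part 3 of Theorem 2 can be removed for arbitrary optimal sets within the same size bound. Our argument needs the separation estimate (2), which we do not have for hyperplanes spanned by points from many different number fields. The second is whether the construction can be made polynomial in $m$. A positive answer would show that feasibility of standard completely positive programs is hard for the existential theory of the reals.
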